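# The Price of a Good Score: Guaranteed Scenario-Explanations through Space-Time Treewidth

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explainable Artificial Intelligence, Reinforcement Learning, Multi-Agent Systems, Treewidth.

**Abstract:** Favorable and hostile scenario-explanations are scored by the proportion of random scenarios that they match or beat. We ask what it costs to guarantee a score of $1-e^{-L}$ when agents interact locally on a network of $n$ sites. Sampling costs about $e^L$. We show that the governing parameter is the largest treewidth $\kappa$ of an $L$-site subnetwork unrolled over the horizon. On every bounded-degree network, time $\exp(O(\kappa\log^3 n))$ suffices, and the task encodes arbitrary 3-coloring instances of size $\kappa/L^\gamma$ for any fixed $\gamma>0$. On planar networks with horizon $k$, the cost is $n\exp(O(k\sqrt L))$.

## 1 INTRODUCTION

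One way to explain a policy obtained by Reinforcement Learning (RL) is to show where it may lead. Scenario-Explanation, or SXp (Saulières et al., 2023), displays a best, a worst and a most probable future of length $k$. Its authors prove that finding these scenarios is W[1]-hard. They therefore approximate the first two using a learnt favorable environment (FE) and hostile environment (HE). The FE-score of the result is the proportion of random scenarios that are no better, and the HE-score is the proportion that are no worse.

Their hardness result concerns the exact optimum, whereas their evaluation concerns a rank. The best of about $1/\delta$ rollouts already scores about $1-\delta$, but this is of little help if the scenario must account for very rare failures. This paper addresses the question *"How much computation does it take to guarantee a score of $1-\delta$?"*

We consider multi-agent problems with local interactions, such as the Drone Coverage problem of Saulières et al. Write $\delta=e^{-L}$. Our answer is that **this score costs roughly as much as exact dynamic programming on the hardest subnetwork of $L$ sites**. The upper bound (Proposition 2) holds for all transition probabilities and rewards, and needs no decay of correlations. The lower bound (Proposition 1) applies to each network separately. On planar networks, the running time is linear in the size of the network, and subpolynomial in $1/\delta$ whenever $k=o(\sqrt L)$ (Proposition 3).

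Section 2 proves the general bounds and Section 3 treats geometric networks. The remaining sections cover earlier work and limitations.

## 2 SCORE-GUARANTEED SCENARIO-EXPLANATION

A *network* is a connected graph $G=(V,E)$ with $n\ge2$ vertices, called *sites*, and maximum degree at most $\Delta$. The closed neighborhood of $v$ is $N[v]$, and $[k]=\{1,\dots,k\}$. Throughout, $\Delta$ and $q$ are constants, on which $O(\cdot)$ may depend.

**Definition 1.** A *local system* on $G$ with horizon $k$ consists of initial states $s(v,0)$ and, at each *point* $(v,\tau)\in V\times[k]$:

- a random *wind* $\omega(v,\tau)$, taking at most $q$ values with given positive rational probabilities;
- a state $s(v,\tau)$, taking at most $q$ values, and a rational reward $R(v,\tau)$.

The winds are independent. The state and reward at $(v,\tau)$ are given by tables whose *arguments* are $\omega(v,\tau)$ and the states $s(u,\tau-1)$ for $u\in N[v]$. We say that $(v,\tau)$ *reads* the points $(u,\tau-1)$. A *scenario* $\sigma$ is the run determined by an assignment of the winds. Its *quality* $f(\sigma)$ is the sum of its rewards.

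This describes a networked Markov Decision Process (Qu et al., 2020) under a fixed local policy, with actions stored in the states. To obtain a wind from a local transition kernel, cut $[0,1]$ at the breakpoints of its finitely many cumulative distributions. Last-step quality is the case in which all earlier rewards vanish.

**Definition 2.** The *FE-score* of $\sigma$ is $\Pr(f(\sigma')\le f(\sigma))$, where $\sigma'$ is a random scenario. For an integer $L\ge2$, a scenario is *$L$-good* if its FE-score is at least $1-e^{-L}$.

This is the expectation of the empirical score used for SXp. Negating the rewards gives the HE-score, so all our results also cover hostile scenarios.

**Definition 3.** For a subgraph $H$ of $G$, the *unrolling* $H^{(k)}$ has vertex set $V(H)\times[k]$. Distinct points $(u,\tau),(v,\tau')$ are adjacent if $|\tau-\tau'|\le1$ and $u,v$ are equal or adjacent in $H$. Writing tw for treewidth, the *width* is
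$$\kappa_G(k,L)=1+\max\{\operatorname{tw}(H^{(k)}):H\subseteq G,\ |V(H)|\le L\}.$$

Call $\{v\}\times[k]$ a *column* and $V(H)\times\{\tau\}$ a *slice*. For $L\le n$,
$$\min(k,L)\le\kappa_G(k,L)\le2L.\tag{1}$$
For the upper bound, use pairs of consecutive slices as bags. For the lower bound, take $H$ connected with $L$ sites. The unions of one column and one slice are connected and pairwise intersecting, so some bag meets them all. This requires $\min(k,L)$ points.

Since degrees are bounded, dynamic programming finds an exact best-case scenario in time exponential in $O(\operatorname{tw}(G^{(k)}))$. For upper bounds we may thus restrict attention to $L\le n$.

### 2.1 Routing and Cutting

Both bounds use the same tools. Fix a constant $D$ such that, for every $b$, there is a graph $\Gamma_b$ on $[b]$ of maximum degree at most $D$ in which every set of $j\le b/2$ vertices has at least $j$ outgoing edges (Hoory et al., 2006). Put $\varepsilon=2^{-16(D+1)}$.

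An *$m$-routing* of a set $U$ of sites assigns to each $(u,v)\in U^2$ a random *route*. This is either a $u$–$v$ path with at most $m$ sites or a failure. For $t>0$ and a uniformly random pair in $U^2$, its *$t$-cost* is
$$\Pr(\text{failure})+t\max_z\Pr(z\text{ lies on the route}).$$

**Lemma 1.** Given $U,m,t$, one can compute in polynomial time either

(a) weights $y\ge0$ on the sites, of total at most $t$, such that any subset of $U$ whose pairs (equal pairs included) are all joined by paths with at most $m$ sites and weight at most $\varepsilon/2$ has size at most $(1-\varepsilon/4)|U|$; or

(b) an $m$-routing of $U$ with $t$-cost less than $\varepsilon$.

*Proof.* Let $d_y(u,v)$ be the least weight of a $u$–$v$ path with at most $m$ sites, or $\infty$ if there is none. The $t$-cost of a routing is the maximum, over $y\ge0$ of total at most $t$, of its failure probability plus the expected weight of its route. By the minimax theorem, the least $t$-cost equals
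$$\max_y\ \mathbb E_{u,v\in U}\min(1,d_y(u,v)).$$
Both optima come from a linear program for flows through $m$ layered copies of the graph, since erasing loops cannot increase the cost.

If the value is below $\varepsilon$, we have (b). Otherwise, a subset as in (a) of size $\theta|U|$ gives $\varepsilon\le\varepsilon/2+1-\theta^2$, whence $\theta\le1-\varepsilon/4$. $\square$

The next lemma is the rounding of Călinescu et al. (2005), applied to a digraph. The length of a path is the sum of the lengths of all its nodes.

**Lemma 2.** Given a digraph with $M$ nodes, lengths $\lambda\ge0$ and $r>0$, one can sample in expected polynomial time a set $X$ such that:

- $\Pr(x\in X)\le\lambda(x)(1+\ln M)/r$ for every node $x$;
- for each strongly connected component left after deleting $X$, some node reaches all its members by paths of length at most $r$ in the original digraph.

*Proof.* Choose $r'$ uniformly in $[0,r]$ and order the nodes at random. Say that $c$ *touches* $x$ if $\operatorname{dist}(c,x)-\lambda(x)\le r'$, and *covers* $x$ if $\operatorname{dist}(c,x)\le r'$. Every node touches itself. The *owner* of $x$ is the first node touching it. Put $x$ in $X$ if its owner does not cover it.

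If $x\notin X$ and $x\to x'$ is an arc, the owner of $x$ touches $x'$. Hence the owner of $x'$ comes no later. Each remaining strongly connected component therefore has a single owner, which covers all its members.

List the nodes as $c_1,c_2,\dots$ by increasing distance to $x$. For $c_j$ to own $x$ without covering it, $r'$ must lie in an interval of length $\lambda(x)$, and $c_j$ must precede $c_1,\dots,c_{j-1}$. This has probability at most $\lambda(x)/(rj)$. Sum over $j$. $\square$

### 2.2 Hardness of Reaching a Score

The probability of the winds must be at least $e^{-L}$ for a scenario to be sure to affect the score. The reduction below therefore uses fewer than $L$ random choices, although it may occupy many more points. Both $k$ and $L$ are written in unary.

**Proposition 1.** For every $\gamma>0$ there are constants $q,L_0$ and an expected-polynomial-time reduction with the following property. Its input is:

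- a network $G$, a horizon $k\ge2$ and an integer $L\ge L_0$;
- a subgraph $H$ with at most $L$ sites, and an integer $\kappa\le1+\operatorname{tw}(H^{(k)})$;
- a graph $\Phi$ of maximum degree 4 with $N\le\kappa/L^\gamma$ vertices.

Its output is a local system on $G$ with horizon $k$, in which an $L$-good scenario has quality 0 if and only if $\Phi$ is 3-colorable.

*Proof.* **Finding a routing.** Let $t=\kappa/(4Ck\lceil\log L\rceil^2)$, with $C$ specified below. Starting from $V(H)$, process each piece $U$ with more than $\kappa/4$ sites by applying Lemma 1 in $H$ with $m=L$. Stop if (b) occurs.

In case (a), apply Lemma 2 to $H$, with edges directed both ways, lengths $y$ and $r=\varepsilon/4$. By Markov's inequality, we can resample until $|X|=O(t\log L)$. Delete $X\cap U$ and take the components of $H[U\setminus X]$ as new pieces. Each has at most $(1-\varepsilon/4)|U|$ sites, so the recursion has depth $O(\log L)$. Choose $C$ so that at most $Ct\lceil\log L\rceil^2$ sites are deleted along any branch.

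Suppose that (b) never occurs. Give each piece a bag containing the columns deleted in it and in its ancestors. At each leaf, attach a path of bags which also contain two consecutive slices of that leaf. This is a tree decomposition of $H^{(k)}$ with bags of size at most $\kappa/4+\kappa/2<\kappa$, a contradiction.

We thus obtain a routing of some $U$ with $|U|>\kappa/4$. Let $U'$ consist of those sites whose route to a uniform member of $U$ fails with probability at most $1/4$. Then $|U'|\ge|U|/2>\kappa/8$.

To join $u,v\in U'$, route both to a common uniform site of $U$, repeat until both routes succeed, and erase loops. Each attempt succeeds with probability at least $1/2$. For independent uniform $u,v\in U'$, any given site is used with probability at most $8\varepsilon/t\le1/t$. Here the conditioning, the two legs and the restriction to $U'$ each contribute a factor 2.

**Embedding $\Phi$.** Put $h=\min(k-1,L)$. Place the vertices of $\Phi$ independently and uniformly in $U'$. Orient each edge, and draw a path $v_0,\dots,v_\ell$ between the sites of its ends. Draw also a uniform phase $\phi$ modulo $h$. The *$j$-th copy* of the edge sits at the point $(v_j,\tau_j)$, where
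$$\tau_j=1+((j+\phi)\bmod h).$$

The expected number of vertices at a site is at most $8N/\kappa$. The expected number of copies at a point is at most
$$2N\min(1,1/t)/h=O(N\log^2L/\kappa),$$
using $\kappa\le2L$ when $h=L$. For large $L$, both expectations are at most $L^{-\gamma/2}$.

Split the edges of $\Phi$ into five matchings. Within a matching, the edges are embedded independently. A sum of independent indicators of total mean $\mu$ reaches $c$ with probability at most $\mu^c$. Take $c=\lceil6/\gamma\rceil$. Except with probability $6/L$, every site holds fewer than $c$ vertices and every point fewer than $5c$ copies. Except with probability $4L^{-\gamma/2}$, the vertices and the copies at time 1 number at most $L/2$ in total. Repeat until all these conditions hold.

**The system.** At time 1, the winds give an independent uniform color to each vertex of $\Phi$, and to each copy with $j\ge1$ and $\tau_j=1$. These colors remain stored at their sites. All other winds are constant.

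Copy 0 of an edge takes the color of its tail. A copy with $j\ge1$ and $\tau_j>1$ takes the color of copy $j-1$, which is at a neighboring site one step earlier. The last copy remains stored at its site, and all states are frozen after time $h$. A state holds at most $15c$ colors, so $q=3^{15c}$ suffices.

At step $k$, two kinds of local test are made:

- each copy with $j\ge1$ and $\tau_j=1$ must equal copy $j-1$, which is available because $\tau_{j-1}=h$;
- the last copy of each edge must differ from the color of its head.

A site receives reward $-1$ if one of its tests fails. All other rewards are 0.

Quality 0 implies a proper coloring. Conversely, a proper coloring gives a scenario of quality 0 with probability at least $3^{-L/2}>e^{-L}$. In that case no scenario of negative quality is $L$-good. $\square$

In view of the recently reported refutations of the Exponential Time Hypothesis, we use the weaker Satisfiability Hypothesis (SH) of Stearns and Hunt (1990); see MIT Hardness Group et al. (2026). Its randomized form states that, for every $\eta>0$, no bounded-error algorithm decides CNF formulas of length $M$ in time $2^{O(M^{1-\eta})}$.

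**Corollary 1.** Assume randomized SH, and fix $0<\gamma<c$. Suppose that for every large $L$ one can construct, in time polynomial in $L$, a network with at most $L$ sites and a horizon $k\ge2$ giving width at least $L^c$. Then, for some $q$, no bounded-error algorithm finds $L$-good scenarios for these networks and horizons in time $\exp(O(L^{c-\gamma}))$.

*Proof.* A formula of length $M$ reduces to 3-coloring a graph of maximum degree 4 with $N=O(M)$ vertices (Garey et al., 1976). Apply Proposition 1 with $\gamma/2$ and $L=\lceil N^{1/(c-\gamma/2)}\rceil$. The algorithm would decide the formula in time $\exp(O(M^{(c-\gamma)/(c-\gamma/2)}))$. $\square$

### 2.3 Reaching a Score on Any Network

Our algorithm samples a small fraction of the winds, which we call *pinning* them, and optimizes the others exactly. Its guarantee follows from a Shearer-type inequality (Finner, 1992), whose proof we include.

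**Lemma 3.** Let $S$ be a random set of winds, chosen independently of their values and containing each wind with probability at most $\rho$. A *trial* draws $S$, samples the winds in $S$, and maximizes $f$ over the others. The best of $\lceil Le^{\rho L}\rceil$ independent trials is $L$-good with probability at least $1-e^{-L}$.

*Proof.* Let $\mu$ be the law of the winds. Let $f^*$ be the largest quality for which $A=\{f\ge f^*\}$ has $\mu(A)\ge e^{-L}$. Every member of $A$ is $L$-good. Put $\nu=\mu(\cdot\mid A)$, number the winds, and define
$$c_i=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\omega_i\mid\omega_1,\dots,\omega_{i-1})\,\|\,\mu_i\big).$$
By the chain rule, $\sum_ic_i=-\ln\mu(A)\le L$. Let $A_S$ be the projection of $A$ on $S$. Then
$$-\ln\mu_S(A_S)\le\mathrm{KL}(\nu_S\|\mu_S)\le\sum_{i\in S}c_i.$$
The first inequality holds because $\nu_S$ is supported on $A_S$. The second follows from the chain rule and convexity of relative entropy.

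Averaging over $S$ and applying Jensen's inequality gives $\mathbb E\,\mu_S(A_S)\ge e^{-\rho L}$. A trial returns a member of $A$ whenever its sample lies in $A_S$, and the claim follows. $\square$

The case $\rho=1$ is plain sampling. We need a much smaller $\rho$ for which trials remain tractable. The next lemma turns the bound on small subnetworks into a statement about arbitrarily large ones.

Let $\kappa\ge\kappa_G(k,L)$ and $t=\lceil\kappa/k\rceil$. Choose an integer $b=O(t\log n)$ such that
$$b\ge8t\quad\text{and}\quad(D+1)(n+1)^t2^{-b}\le1/2.$$
Put $m=\lfloor L/(Db)\rfloor$ and $K=32(\Delta+1)kb$.

**Lemma 4.** Suppose that $m\ge12k$. If $G[U]$ is connected and $|U|\ge K$, then $U$ has no $m$-routing of $t$-cost less than $\varepsilon$.

*Proof.* Suppose it has one. Partition $U$ into connected *clusters* of sizes between $k$ and $(\Delta+1)k$. To do so, repeatedly remove from a rooted spanning tree a lowest subtree with at least $k$ sites, then merge the remainder into an adjacent cluster.

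Draw $u_1,\dots,u_b$ independently and uniformly from $U$. For each edge $ij$ of $\Gamma_b$, draw a route from $u_i$ to $u_j$. Call $i$ *repeated* if the cluster of $u_i$ contains some $u_j$ with $j<i$. The expected number of repeated indices is at most $b^2(\Delta+1)k/K=b/32$. With probability at least $3/4$, there are at most $b/8$.

For a fixed set $Z$ of at most $t$ sites, call an edge *broken* if its route fails or meets $Z$. This has probability less than $\varepsilon$. Split $\Gamma_b$ into $D+1$ matchings, within each of which these events are independent. The probability of at least $b/8$ broken edges is at most
$$(D+1)\,2^b\,\varepsilon^{b/(8(D+1))}=(D+1)2^{-b}.$$
There are at most $(n+1)^t$ sets $Z$. We can therefore fix an outcome with at most $b/8$ repeated indices in which every $Z$ leaves fewer than $b/8$ edges broken.

For every $Z$, the unbroken edges have a component with more than $7b/8$ vertices. Indeed, if all components had size at most $b/2$, expansion would give at least $b/2$ broken edges. Applying expansion to the complement of the largest component then gives the claim.

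For each unrepeated $i$, choose in its cluster a connected set $C_i\ni u_i$ of exactly $k$ sites. These sets are disjoint. Let $W$ be their union, and let $H$ be induced by $W$ and the routes. It has at most $kb+Dbm/2\le L$ sites, so $\operatorname{tw}(H^{(k)})<\kappa$. Consequently, some bag $X$ of at most $\kappa\le kt$ points leaves at most half of $W\times[k]$ in each component of $H^{(k)}-X$. This is at most $k^2b/2$ points.

Some slice contains at most $t$ points of $X$. Let $Z$ be their sites. One component of $H-Z$ contains $u_i$ for more than $3b/4$ unrepeated indices. It therefore contains more than $3b/4-t$ entire sets $C_i$. At most $kt$ columns meet $X$, and all other columns over these sets are connected through the chosen slice. One component of $H^{(k)}-X$ thus contains more than
$$k\big(k(3b/4-t)-kt\big)\ge k^2b/2$$
points of $W\times[k]$, a contradiction. $\square$

One difficulty remains. Pinning the wind at a point does not determine its state, which may depend on exponentially many other winds. We handle this by cutting a directed graph that follows influence forwards and then backwards in time.

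**Proposition 2.** Given a local system, $L\le n$ and an integer $\kappa\ge\kappa_G(k,L)$, a randomized algorithm returns an $L$-good scenario with probability at least $1-e^{-L}$. Up to a factor polynomial in the input size, its expected running time is
$$\exp\big(O(\min\{L,\ \kappa\log^3n\})\big).$$

*Proof.* Plain sampling gives the first term. By (1), we may assume $k\le\kappa<L$, so $kt\le2\kappa$ and $kb=O(\kappa\log n)$. If $m<12k$, then $L=O(\kappa\log n)$ and sampling again suffices. Assume $m\ge12k$.

**Splitting tasks.** A *task* is a set of *live* points, some of which have a *free* wind. All other winds, and the states of non-live points, will be supplied as constants. Initially all points are live and all winds free. Let $U$ be the set of sites of live points. We maintain that $G[U]$ is connected.

If $|U|<K$, the task is a leaf. Otherwise, Lemmas 1 and 4 provide weights $y$ satisfying (a). Build a digraph with:

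- nodes $x^+,x^-$ of length $y_v$, and an arc $x^+\to x^-$, for each live $x=(v,\tau)$;
- arcs $x^+\to z^+$ and $z^-\to x^-$ whenever a live $z$ reads a live $x$;
- a node $x^\circ$ of length $12k/m$, and arcs $x^-\to x^\circ\to x^+$, whenever $x$ has a free wind.

Apply Lemma 2 with $r=\varepsilon/4$. *Pin* the wind of $x$ if $x^\circ\in X$. *Open* $x$ if $x^+$ or $x^-$ lies in $X$.

The digraph has at most $3nk\le3n^2$ nodes, and its signed nodes have total length at most $2kt$. Hence the expected number of opened points is $O(\kappa\log n)$. Resample until their number is at most twice this bound. This at most doubles any probability, so each wind is pinned with probability
$$O(k\log n/m)=O(\kappa\log^2n/L).\tag{2}$$

A point *survives* if it ends a chain of unopened live points, each reading the previous one, whose first point has a free, unpinned wind. Chains of one point are allowed. The children of the task are the connected components of surviving points under the reading relation, with their unpinned free winds.

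**Depth.** A chain from $x_0$ to $x$ gives a closed walk
$$x_0^\circ\to x_0^+\to\dots\to x^+\to x^-\to\dots\to x_0^-\to x_0^\circ$$
which avoids $X$. If a surviving $z$ reads $x$, the chain extends to $z$. Thus all nodes $x^+$ of one child lie in a single remaining strongly connected component. By Lemma 2, they are reached from a common node by paths of length at most $\varepsilon/4$.

Such a path has at most $m/(12k)$ wind nodes, and never more than $2k$ consecutive signed nodes. It therefore has at most $3k(m/(12k)+1)\le m/2$ nodes. Each wind node is followed by a signed node at the same site, so the visited sites have total weight at most $\varepsilon/4$.

Joining two such paths connects any two sites of the child by a path in $G$ with at most $m$ sites and weight at most $\varepsilon/2$. By (a), the child has at most $(1-\varepsilon/4)|U|$ sites. The recursion thus has depth $O(\log n)$.

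Let $S$ be the set of all pinned winds. Its construction never examines wind values, and tasks at the same depth have disjoint live points. By (2), it satisfies Lemma 3 with $\rho=O(\kappa\log^3n/L)$.

**Performing a trial.** Sample the winds in $S$. For each task we maximize a sum of terms with values in $\mathbb Q\cup\{-\infty\}$, each depending on the arguments of one live point. Initially these terms are the rewards. At a leaf, dynamic programming over time costs $k\exp(O(K))$.

At any other task, enumerate the non-constant arguments of the opened points. There are $\exp(O(\kappa\log n))$ guesses, each fixing the states and terms of those points. For every guessed state of a live point, add a term at that point which is 0 if its state agrees with the guess and $-\infty$ otherwise. By induction on time, for any assignment of the winds, the only compatible guess passing these checks is the true one.

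An unopened point that does not survive has a constant wind and reads no surviving point. All such points can be evaluated in time order. The remaining objective is a constant plus one independent objective for each child. Solve these recursively and keep the best guess.

There are $O(\log n)$ levels, each with at most $nk$ tasks. A trial therefore costs $\exp(O(\kappa\log^2n))$, up to a polynomial factor. Lemma 3 requires $L\exp(O(\kappa\log^3n))$ trials. $\square$

For example, suppose that all $L$-site subgraphs have treewidth $O(L^a)$. Replacing sites by columns in the bags gives $\kappa_G(k,L)=O(kL^a)$. No embedding of the network is needed, and its neighborhoods may grow exponentially.

## 3 RESULTS FOR GEOMETRIC NETWORKS

When the network has geometric structure, the pinned set can be written down directly and the logarithmic factors disappear.

### 3.1 Planar Networks and Lattices

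A *$d$-dimensional network* has its sites in $\mathbb Z^d$ and edges of $\ell_\infty$-length at most $r_0$, where $d\ge2$ and $r_0$ are constants.

**Proposition 3.** On a $d$-dimensional network, an $L$-good scenario can be found with probability at least $1-e^{-L}$ using
$$nk\,\exp\big(O(\min\{L,\ kL^{1-1/d}\})\big)$$
arithmetic operations and random draws. The same holds on planar networks with $d=2$.

*Proof.* A *layering* is an integer function on sites which changes by at most 1 along each edge. Use the $d$ layerings $\lfloor v_i/r_0\rfloor$ in the first case, and distance from a fixed site in the planar case.

Put $w=\lceil L^{1/d}\rceil$ and choose a uniform residue $\phi$ modulo $w$. The *fence* consists of the sites at which some layering is congruent to $\phi$. Pin all winds of the sites at which some layering is within $k$ of $\phi$ modulo $w$. Then $\rho\le d(2k+1)/w$. The states and rewards of a site depend only on winds within distance $k$, so those of the fence are now determined.

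Deleting the fence leaves treewidth $O(w^{d-1})$. In the first case, each component lies in a box of side $r_0w$. In the planar case, $w$ consecutive breadth-first layers have a tree decomposition of width $O(w)$, computable in $O(w)$ time per site (Baker, 1994; Eppstein, 1999).

Treat the winds and states of each site as one variable with at most $q^{2k}$ values, and enlarge each bag to its closed neighborhood. Dynamic programming performs a trial in $n\exp(O(kw^{d-1}))$ operations. Both $kw^{d-1}$ and $\rho L$ are $O(kL^{1-1/d})$. Apply Lemma 3, or use plain sampling if it is cheaper. $\square$

**Corollary 2.** Fix a rational $a\ge0$, and let $k=1+\lceil L^a\rceil$ and $c=\min(1,\ a+1-1/d)$. On $d$-dimensional networks, $L$-good scenarios can be found in $n\exp(O(L^c))$ operations. Under randomized SH, no smaller exponent works for all $q$.

*Proof.* Let $H$ be the grid cube of side $z=\lfloor L^{1/d}\rfloor$. Its unrolling contains a box of $B=z^d\min(z,k)$ points. Route a uniform pair in this box by correcting one coordinate at a time. Each point is used with probability at most $(d+1)z/B$.

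A separator leaving components of size at most $B/2$ meets at least half of these routes. Hence the width is $\Omega(B/z)=\Omega(L^c)$. Apply Corollary 1 with exponents approaching $c$, together with Proposition 3. $\square$

### 3.2 Drone Coverage (DC)

#### 3.2.1 Description

In DC, each drone acts on its position and a $5\times5$ view, is pushed by the wind, and is rewarded according to its surroundings. We consider maps with $n$ cells and any number of drones moving simultaneously.

Take the cells as sites. A cell holds at most one drone, so drawing winds per cell gives the same law as drawing them per drone. Choosing actions, moving, resolving crashes and computing rewards take a constant number of bounded-range steps. Under any fixed policy, DC is thus a local system on a two-dimensional network.

#### 3.2.2 Results

By Proposition 3, favorable and hostile scenarios of score $1-\delta$ cost $n\exp(O(k\sqrt{\ln(1/\delta)}))$. For fixed $k$, polynomial time yields a score of $1-n^{-\Omega(\log n)}$, whereas polynomially many rollouts guarantee only $1-n^{-O(1)}$. The guarantee does not depend on how well the policy was learnt.

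## 4 RELATED WORK

Judging a solution by its rank is known in combinatorial optimization as domination analysis (Glover and Punnen, 1997; Alon et al., 2004). A related line of work solves formulas with many satisfying assignments (Cardinal et al., 2020). These studies use the uniform distribution on particular problems. We know of no earlier characterization of the cost of a rank in terms of the interaction network, and of no earlier guarantee for SXp scores beyond sampling.

The closest algorithms concern shallow quantum circuits, in which influence also spreads at bounded speed. Bravyi et al. (2021) estimate mean values in two dimensions, and Coudron et al. (2026) estimate output probabilities for arbitrary connectivity at constant depth. Both bounds are polynomial in the inverse error. Coble and Coudron (2022) use the fact that, among independent slices, most must be likely if their conjunction is not too unlikely. This is the idea behind the case of Lemma 3 in which the possible pinned sets are disjoint.

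Proposition 3 combines that idea with Baker's shifting technique. Sampling some variables and treating the rest exactly is the principle of cutset sampling (Bidyuk and Dechter, 2007), and our trials use recursive conditioning (Darwiche, 2001). Random deletions leaving small treewidth were studied by Dvořák (2016). Our width is a space-time variant of the separation profile of Benjamini et al. (2012).

Lemma 1 follows the flow-cut approach of Leighton and Rao (1999). Marx (2010) used such flows to embed hard instances in arbitrary graphs of large treewidth, and routing through a random intermediate site is due to Valiant and Brebner (1981). What we add is the embedding with few random choices in Proposition 1, the $L$-site witness of Lemma 4, and the forward-backward decomposition of Proposition 2.

## 5 DISCUSSION

The bounds identify a critical horizon. In two dimensions, the cost is $n\delta^{-o(1)}$ while $k=o(\sqrt{\ln(1/\delta)})$. Once $k$ reaches $\sqrt{\ln(1/\delta)}$, randomized SH excludes any fixed-power saving in the exponent of sampling.

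They also show why the network must be unrolled. An expander on $j$ sites with a long path attached has treewidth $\Theta(j)$, but its unrolling has treewidth $O(j+k)$. Multiplying spatial treewidth by the horizon would greatly overestimate the cost.

Several limitations remain. The general bounds match only up to factors $\log^3n$ and $L^\gamma$ in the exponent, and Proposition 2 improves on sampling only when $L$ is large compared with $\kappa\log^3n$. The time lower bounds are conditional. They use rules that vary with the site and the step, and an alphabet depending on $\gamma$, so they do not show that DC itself is hard. Finally, our algorithms need the local transition tables, unlike the learnt environments of SXp. Their constants are large and we have not run experiments.

## 6 CONCLUSION

The scores introduced to evaluate SXp define a computational problem of their own. For local systems, a score of $1-e^{-L}$ is governed by the treewidth of $L$ sites unrolled over the horizon: this parameter gives both an algorithm and a nearly matching reduction on every bounded-degree network. The main remaining question is whether the factor $\log^3n$ can always be replaced by a power of $\log L$, at a polynomial cost in $n$.
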